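# Optimal Strong-Regret Rates for Online Channel Sensing and Access

Claude

*Autonomous unpublished manuscript*

## Abstract

A transmitter with several channels can pay to sense them one at a time, or can transmit on a channel it has not sensed. When the channel distributions are unknown and α-Hölder, Liu and Liu bounded the regret against the optimal dynamic policy by $O(T^{2/(2+\alpha)}\log T)$. Recent general results give $\tilde O(\sqrt T)$ if the reward of an unsensed transmission is also observed. We determine the best rate that can be guaranteed on every fixed instance, under both kinds of feedback. With sensing results alone it is $T^{2/(3+\alpha)}$, attained by an algorithm with no parameters. With transmission rewards as well it is $T^{(1-\alpha)/2}$ for $\alpha<1$. For $\alpha=1$, any prescribed rate $g(T)\log T$ with $g\to\infty$ is attainable on all instances, but $O(\log T)$ is not. These results allow ties between channels and between optimal policies. We also show that every algorithm with a worst-case $\tilde O(\sqrt T)$ guarantee has polynomial regret on some fixed Lipschitz instance.

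## 1 Introduction

Sensing lets a transmitter find a channel that is good at the moment, but each measurement has a cost. Chang and Liu [2] and Guha, Munagala and Sarkar [4] studied the resulting decision problem with known statistics. It is Weitzman's Pandora's box problem [3] with nonobligatory inspection. Optimal policies have a two-phase structure [5, 6] and are NP-hard to compute [5].

Liu and Liu [1] asked for an algorithm that competes with the optimal dynamic policy without knowing the statistics. Their main theorem assumes α-Hölder distribution functions, separation conditions between channels, and an exploration constant chosen according to the instance. With an exploration exponent tuned to α, it gives regret $O(T^{2/(2+\alpha)}\log T)$. Their algorithm learns only from sensed channels. We call this *sensing feedback*. Under *access feedback*, the reward of an unsensed transmission is observed too.

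Later work has mostly concerned worst-case bounds. The sample complexity results of Guo et al. [7] give $\tilde O(T^{2/3})$ by exploring and then committing, which needs only sensing feedback. For Pandora's box with obligatory inspection, regret $\tilde O(\sqrt T)$ was obtained in [8, 9] and sharpened to $\tilde O(\sqrt{NT})$ for $N$ boxes in [10]. Hu and Ghuge [11], Zhuo and Nagarajan [12], and Harada, Kawase and Sumita [13] extended this rate to general classes of probing problems. For our problem with access feedback, this yields $\tilde O(\Delta\sqrt{NT})$, where $\Delta$ is one plus the total sensing cost.

We know of faster rates only in special cases. Gan et al. [14] obtain logarithmic regret for two-state channels, where no continuous threshold has to be learned. The rates $T^{(1-\alpha)/2}$ and $\log T$ appear in Goldenshluger and Zeevi's minimax analysis of a one-armed bandit with a covariate [15]. That problem is essentially a two-channel case of ours with a single threshold.

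We settle the rate for any number of channels and any costs. As in [1], constants may depend on the instance.

| Feedback | Best earlier bound | Upper bound here | Lower bound here |
|---|---|---|---|
| Sensing | $\tilde O(T^{2/3})$ | $O(T^{2/(3+\alpha)})$ | same order |
| Access, $\alpha<1$ | $\tilde O(\sqrt T)$ | $O(T^{(1-\alpha)/2})$ | same order |
| Access, $\alpha=1$ | $\tilde O(\sqrt T)$ | $O(g(T)\log T)$, any $g\to\infty$ | $O(\log T)$ is impossible |

Our algorithms do not know α. If their constants may be chosen according to the instance, as in [1], the last upper bound becomes $O(\log T)$.

The starting point is the margin argument used in [15]. A threshold that is off by $\eta$ causes a mistake with probability $O(\eta^\alpha)$, and that mistake costs only $O(\eta)$. Two obstacles arise with many channels. The values of two actions may meet tangentially, and a threshold may depend on a channel that is almost never observed. We show that both obstacles disappear for an optimal policy of *smallest structure*. We find such a structure with a size penalty, as in statistical model selection [16].

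Section 2 states the model and Section 3 describes the offline solution. Section 4 gives the algorithms and Section 5 analyzes them. Section 6 contains the lower bounds, Section 7 discusses limitations, and Section 8 concludes.

## 2 Problem formulation

We use the single-user multichannel model of [1]. There are $N$ channels. In stage $t$, channel $j$ has reward $X_j(t)\in[0,1]$ with unknown distribution function $F_j$. Rewards are independent across channels and stages. Sensing channel $j$ reveals its current reward at a known cost $c_j\ge0$.

Within a stage, the transmitter senses channels sequentially. It ends the stage by accessing a sensed channel, by accessing an unsensed channel (a *guess*), or by idling for reward 0. The net reward is the accessed reward minus the sensing costs. A channel is *used* if it is sensed or guessed. Sensing feedback reveals the rewards of sensed channels. Access feedback reveals those of all used channels.

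A *model* $G=(G_j)$ is any tuple of distributions on $[0,1]$. Write $\bar G_j=1-G_j$, and write $G\succeq H$ if $\bar G_j\ge\bar H_j$ for all $j$. The norm $\|\cdot\|$ is the supremum norm.

For a one-stage policy $\pi$, let $J(\pi;G)$ be its expected net reward and $q_j(\pi;G)$ its probability of using channel $j$. Let $V^*(G)=\sup_\pi J(\pi;G)$. We omit $G$ when $G=F$. If $\pi_t$ is the policy run in stage $t$, the strong regret is

$$R(T)=E\sum_{t=1}^T\bigl(V^*-J(\pi_t)\bigr).$$

We call $V^*-J(\pi_t)$ the *loss* of stage $t$. It lies between 0 and $\Delta:=1+\sum_jc_j$.

## 3 Offline solution revisited

### 3.1 Searches and plans

A *search* of an ordered set $S$ starts with a held value $x$. At each step it either stops and receives the held value, or senses the next channel and holds the larger of the two values. If $j$ is the first channel of $S$, the optimal value under a model $G$ satisfies

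$$W(x,\emptyset)=x,\qquad W(x,S)=\max\{x,\,-c_j+E\,W(x\vee X_j,S-j)\}.$$

A *plan* $k$ consists of an ordered set $A$ of channels and a list $(i_1,\dots,i_m)$ of distinct members of $A$, with $m\ge0$. The list need not respect the order of $A$. Let $A_h=A-\{i_1,\dots,i_h\}$, with the inherited order. A policy *follows* $k$ if it has the following form.

- If $m=0$, it searches $A$ from held value 0.
- If $m\ge1$, then at step $h<m$ it senses $i_h$. It either *leaves* the list and searches $A_h$ from the value just read, or discards that value and moves to step $h+1$. At step $m$ it guesses $i_m$.

The value of the plan is $U_k(G)=W(0,A)$ if $m=0$. Otherwise it is $U_k(G)=u_1$, where

$$u_m=E X_{i_m},\qquad u_h=-c_{i_h}+E\max\{W(X_{i_h},A_h),\,u_{h+1}\}.$$

A plan has at most $N^2$ decision points, each with two actions. Let $\pi_k(G)$ take the better action under $G$ at each of them. Ties are resolved toward sensing in a search and toward leaving in the list.

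### 3.2 Properties of plans

Part (iii) below is the known two-phase structure [4, 5, 6]. The appendix includes a short proof.

**Lemma 1.** *Let $G,H$ be models and let $k$ be a plan with channel set $A$.*

*(i) The function $W(\cdot,S)$ is convex, nondecreasing and 1-Lipschitz, with $W(1,S)=1$. Under $G$, the policy $\pi_k(G)$ is optimal among policies following $k$ and has value $U_k(G)$. If $G\succeq H$, then $U_k(G)\ge U_k(H)$. If $\|G_j-H_j\|\le\eta$ on $A$, then $U_k$ and every action value differ by at most $N\eta$ between the two models.*

*(ii) A policy that uses only $A$ and never guesses has value at most $U_{k'}(G)$, for some plan $k'$ with the same channels and $m=0$.*

*(iii) $V^*(G)=\max_kU_k(G)$.*

Define the *size* of a plan by

$$|k|=|A|+\mathbf 1\{m\ge1\}\le N+1 .$$

A plan is *optimal* if $U_k(F)=V^*$. Let $K^*$ be the set of optimal plans of smallest size.

## 4 Design of online algorithms

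A *sweep* is a stage that senses every channel and accesses the best. Both algorithms explore by sweeps and otherwise run a plan chosen with a size penalty.

### 4.1 Sensing feedback

For $r\ge0$, let
$$\omega(r)=\max_j\sup_x\Pr(x\le X_j\le x+r).$$
The first algorithm estimates this quantity to decide how long to exploit.

> **Online_S.** For epochs $n=1,2,4,\dots$:
>
> 1. *Exploration.* Sweep until $n$ sweeps have been made in total. Let $\hat F$ be the empirical model of these sweeps. Put $r=n^{-1/2}$, and let $\hat\omega$ be $\omega(r)$ computed under $\hat F$.
> 2. *Selection.* Choose $k$ maximizing $U_k(\hat F)-n^{-1/3}|k|$.
> 3. *Exploitation.* Run $\pi_k(\hat F)$ for $\lceil n/(r\hat\omega)\rceil$ stages.

### 4.2 Access feedback

The second algorithm takes a nondecreasing sequence $L_t\ge1$ and a nonincreasing sequence $\delta_t\in(0,1]$. Let $n_j$ be the number of observations of channel $j$ before stage $t$, and let $\hat F_j$ be their empirical distribution. Put

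$$\ell_t=13\log(2Nt),\qquad \varepsilon_j=\sqrt{\ell_t/n_j}.$$

Define an optimistic model $F^+$ by

$$\bar F_j^+(y)=\min\Bigl\{1,\Bigl(\sqrt{1-\hat F_j(y)}+\varepsilon_j\Bigr)^2\Bigr\},\qquad 0\le y<1 .$$

This is a variant of the shaded empirical distributions in [7, 10].

> **Online_A.** In stage $t$:
>
> 1. *Exploration.* If some $n_j<L_t\ell_t$, sweep and end the stage.
> 2. *Selection.* Choose $k$ maximizing $U_k(F^+)-\delta_t|k|$. Let $A$ be its channel set.
> 3. *Exploitation.* If $\varepsilon_j\le\delta_t/(9\sqrt N)$ for all $j\in A$, run $\pi_k(\hat F)$ (a *plug-in stage*). Otherwise run $\pi_k(F^+)$ (an *optimistic stage*).

## 5 Regret analysis

We first show that plans in $K^*$ are insensitive to estimation error. We then bound the cost of exploration and of stages that select other plans. The lemmas are proved in the appendices.

### 5.1 Assumptions

An instance is *α-Hölder*, for $\alpha\in(0,1]$, if $|F_j(x)-F_j(y)|\le\mathcal L|x-y|^\alpha$ for all $j$ and all real $x,y$. This is the smoothness assumption of [1]. It implies $\omega(r)\le\mathcal Lr^\alpha$ and $V^*>0$. For every model, covering by intervals of length $r$ gives

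$$\omega(r)\ge r/2\quad(r\le1),\qquad \omega(\lambda r)\le(1+\lambda)\,\omega(r). \tag{1}$$

Two constants of the instance enter the bounds.

- $\Gamma$ is the least positive value of $V^*-U_k(F)$. It exists because there are finitely many plans and the empty plan has value 0. Also $\Gamma\le1$.
- $\gamma$ is the minimum of $V^*$, the positive costs, and the numbers $u_{h+1}-W(0,A_h)$ for $1\le h<m$, computed under $F$ over plans in $K^*$. Lemma 2 shows that $\gamma>0$.

Among the upper bounds, only Theorem 2(c) needs a further condition. An instance is *regular* if both of the following hold.

- All plans in $K^*$ have the same channels.
- There is $r_0>0$ such that, whenever $G\succeq F$ and $\max_j\|G_j-F_j\|\le r_0$, some plan in $K^*$ is optimal for $G$.

For example, an instance is regular if the plans in $K^*$ have size $N+1$. In that case $K^*$ contains every optimal plan, and any $r_0<\Gamma/(2N)$ works by Lemma 1.

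### 5.2 Main results

Write $s_p(T)=\sum_{t\le T}t^{-p}$. Thus $s_{(1+\alpha)/2}(T)$ has order $T^{(1-\alpha)/2}$ for $\alpha<1$ and order $\log T$ for $\alpha=1$.

**Theorem 1.** *Under sensing feedback, on every α-Hölder instance, Online_S satisfies*

$$R(T)\le C\,T^{2/(3+\alpha)}\qquad\text{for all }T\ge1 .$$

*The constant $C$ is bounded by a polynomial in $N,\Delta,\mathcal L,1/\Gamma,1/\gamma$.*

**Theorem 2.** *Under access feedback, Online_A has the following guarantees.*

*(a) On every instance, with no smoothness assumption,*

$$R(T)\le4\sqrt{NT}\,\ell_T+4N\ell_T^2+(N+2)\sum_{t\le T}\delta_t+\Delta(L_T\ell_T+3).$$

*(b) Every α-Hölder instance has constants $L^\circ,\delta^\circ>0$ such that, if $L_t\ge L^\circ$ and $\delta_t\le\delta^\circ$ for all large $t$, then*

$$R(T)=O\Bigl(s_{(1+\alpha)/2}(T)+\Bigl(L_T+\frac1{\delta_T}\log\frac2{\delta_T}\Bigr)\log T\Bigr).$$

*(c) If, in addition, the instance is regular and $t\delta_t^2/\ell_t\to\infty$, then*

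$$R(T)=O\bigl(s_{(1+\alpha)/2}(T)+L_T\log T\bigr).$$

*The implied constants depend on the instance and on the two sequences.*

Both theorems rest on the next lemma.

**Lemma 2.** *On an α-Hölder instance, $\gamma>0$. Let $k\in K^*$ have channel set $A$, and put $C_0=2N^4(1+8N/\gamma)$.*

*(i) For every model $G$, with $\eta=\max_{j\in A}\|G_j-F_j\|$,*
$$V^*-J(\pi_k(G))\le C_0\,\eta\,\omega(\eta).$$

*(ii) For every policy $\pi$ following $k$ and every $j\in A$,*
$$q_j(\pi)\ge\Gamma-(V^*-J(\pi)).$$

Part (i) makes the loss of order $\eta^{1+\alpha}$. Part (ii) says that a nearly optimal policy for $k$ keeps using every channel on which its decisions depend.

We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [18]: with $n$ samples, $\Pr(\|\hat F_j-F_j\|>x)\le2e^{-2nx^2}$. The decision to observe a reward is made before seeing it, so the successive observations of each channel can be taken from a fixed i.i.d. sequence.

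### 5.3 Bounding the regret of Online_S

*Proof of Theorem 1.* In this proof, $C$ denotes constants of the kind allowed in the theorem. Fix an epoch $n$. Put $\eta=\max_j\|\hat F_j-F_j\|$ and $\xi=1+\eta/r$. By DKW, $E\xi^7\le C$ uniformly in $n$.

We have $|\hat\omega-\omega(r)|\le2\eta$, and both $\hat\omega$ and $\omega(r)$ are at least $r/2$. Hence

$$\omega(r)\le4\xi\hat\omega,\qquad \hat\omega\le4\xi\,\omega(r). \tag{2}$$

Let $p=n^{-1/3}$. Suppose first that $2N\eta<p$ and $(N+2)p\le\Gamma$. For the selected plan $k$ and any $k^*\in K^*$, Lemma 1(i) gives

$$U_k(F)-p|k|>V^*-p(|k^*|+1).$$

Thus $U_k(F)>V^*-\Gamma$, so $k$ is optimal. The same inequality then gives $|k|\le|k^*|$, so $k\in K^*$. By Lemma 2(i), (1) and (2), each exploitation stage loses at most

$$C_0\eta\,\omega(\eta)\le C_0\xi^2r\,\omega(r)\le4C_0\xi^3r\hat\omega .$$

If $2N\eta\ge p$, then $1\le(2N\xi)^6r^2$. If $(N+2)p>\Gamma$, then $1\le((N+2)/\Gamma)^3r^2$. Since the loss is at most $\Delta$ and $r\le2\hat\omega$, in all cases an exploitation stage loses at most $C\xi^6r\hat\omega$.

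By time $T$, the epoch has at most $\min\{T,2n/(r\hat\omega)\}$ exploitation stages. Together they lose at most $C\xi^6\min\{Tr\hat\omega,n\}$. The $n$ sweeps that open the next epoch can begin by time $T$ only if $n\le Tr\hat\omega$. They therefore contribute at most $\Delta\min\{Tr\hat\omega,n\}$.

By (2), $r\hat\omega\le4\xi\mathcal Ln^{-(1+\alpha)/2}$. Taking expectations and adding the first sweep gives

$$R(T)\le\Delta+C\sum_{n=1,2,4,\dots}\min\{Tn^{-(1+\alpha)/2},\,n\}.$$

Split the sum at $n=T^{2/(3+\alpha)}$. The two geometric series total at most $6T^{2/(3+\alpha)}$. ∎

### 5.4 Bounding the exploration regret of Online_A

Each sweep increases every $n_j$. So there are at most $L_T\ell_T+1$ sweeps by time $T$.

**Lemma 3.** *Let $\mathcal E_t$ be the event that, at the start of stage $t$,*
$$\Bigl\|\sqrt{1-\hat F_j}-\sqrt{\bar F_j}\Bigr\|\le\varepsilon_j\quad\text{for every $j$ with }n_j\ge1.$$
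*Then $\Pr(\mathcal E_t^c)\le t^{-3}$.*

Sweeps and stages where $\mathcal E_t$ fails therefore contribute at most

$$\Delta(L_T\ell_T+3) \tag{3}$$

to the regret. We call all other stages *good*.

### 5.5 Bounding the exploitation regret of Online_A

The next lemma extends to guessing a type of estimate proved for obligatory inspection in [10]. Related estimates appear in [11, 12, 13].

**Lemma 4.** *Let $k$ have channel set $A$, and suppose $\|\sqrt{\bar G_j}-\sqrt{\bar H_j}\|\le2\varepsilon_j$ for $j\in A$. Put $\pi=\pi_k(G)$ and $\Phi=\sum_{j\in A}q_j(\pi;H)\varepsilon_j^2$. Then*

$$|U_k(G)-J(\pi;H)|\le4\sqrt\Phi+4\Phi .$$

Fix a good stage $t$, with selected plan $k$ and policy $\pi_t$. Put $\Phi_t=\sum_jq_j(\pi_t)\varepsilon_j^2$. We have $F^+\succeq F$. Any two of $F,\hat F,F^+$ satisfy the hypothesis of Lemma 4, so they also differ by at most $4\varepsilon_j$ in channel $j$. For $k^*\in K^*$, the selection rule and Lemma 1(i) give

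$$U_k(F^+)\ge V^*+\delta_t(|k|-|k^*|)\ge V^*-(N+1)\delta_t . \tag{4}$$

In an optimistic stage, Lemma 4 gives

$$U_k(F^+)-J(\pi_t)\le4\sqrt{\Phi_t}+4\Phi_t . \tag{5}$$

In a plug-in stage, $\sum_{j\in A}\varepsilon_j^2\le\delta_t^2/81$, so the bound in Lemma 4 is less than $\delta_t/2$. Applying it to the pairs $(F^+,F)$, $(F^+,\hat F)$ and $(\hat F,F)$ gives

$$U_k(F^+)<V^*+\delta_t/2,\qquad U_k(F^+)<U_k(\hat F)+\delta_t/2<J(\pi_t)+\delta_t . \tag{6}$$

We sum over stages with the counting argument of [9]. Let $f(n)\ge0$ depend on the first $n$ observations of channel $j$. Given the past, $n_j$ increases with probability $q_j(\pi_t)$, and it leaves each value at most once. Hence

$$E\sum_{t\le T\text{ good}}q_j(\pi_t)f(n_j)\le\sum_{n=1}^TEf(n). \tag{7}$$

*Proof of Theorem 2(a).* By (4), (5) and (6), a good stage loses at most $(N+2)\delta_t+4\sqrt{\Phi_t}+4\Phi_t$. Taking $f(n)=\ell_T/n$ in (7) gives $E\sum_{t\text{ good}}\Phi_t\le N\ell_T^2$. Apply the Cauchy–Schwarz inequality and add (3). ∎

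*Proof of Theorem 2(b).* Take $\delta^\circ=\Gamma/(4(N+1))$. Take $L^\circ$ so large that $\eta_0=4/\sqrt{L^\circ}$ satisfies

$$N\eta_0\le\Gamma/4,\qquad C_0\mathcal L\eta_0^{1+\alpha}\le\Gamma/2 .$$

On a regular instance, also require $\eta_0\le r_0$.

Discard the finitely many stages before $L_t\ge L^\circ$ and $\delta_t\le\delta^\circ$. In every remaining good stage, $\hat F$ and $F^+$ are within $\eta_0$ of $F$. By (4), $U_k(F)\ge V^*-\Gamma/2$, so $k$ is optimal and $|k|\ge|k^*|$. Lemma 2 also gives

$$k\in K^*\quad\Longrightarrow\quad q_j(\pi_t)\ge\Gamma/2\ \text{ for all }j\in A. \tag{8}$$

*Plug-in stages.* Inequality (4) and the first part of (6) exclude $|k|>|k^*|$. Hence $k\in K^*$. By Lemma 2(i) and (8), the loss is at most

$$\frac{2C_0\mathcal L}{\Gamma}\sum_jq_j(\pi_t)\,\|\hat F_j-F_j\|^{1+\alpha}.$$

By (7) and DKW, these stages contribute $O(s_{(1+\alpha)/2}(T))$.

*Optimistic stages.* Put $\kappa=\Gamma/(162N)$. We claim that $\Phi_t\ge\kappa\delta_t^2$.

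- If $k\in K^*$, this follows from (8), since some $j\in A$ has $\varepsilon_j>\delta_t/(9\sqrt N)$.
- If $k\notin K^*$, then (4) and (5) give $4\sqrt{\Phi_t}+4\Phi_t\ge\delta_t$. Thus $\Phi_t\ge\delta_t^2/64\ge\kappa\delta_t^2$.

Let $\theta=\kappa\delta_T^2$, so that $\Phi_t\ge\theta$ for $t\le T$. Since $|k|\ge|k^*|$, (4) gives $U_k(F^+)\ge V^*$. By (5), the loss is at most $8\Phi_t/\sqrt\theta$.

Channels with $\varepsilon_j^2<\theta/(2N)$ account for at most half of $\Phi_t$. Every other channel has $n_j\le2N\ell_T/\theta$ and $\varepsilon_j^2\le\min\{1,\ell_T/n_j\}$. By (7), optimistic stages contribute at most

$$\frac{16N}{\sqrt\theta}\sum_{n\le2N\ell_T/\theta}\min\{1,\ell_T/n\}\le\frac{16N\ell_T}{\sqrt\theta}\Bigl(1+\log\frac{2N}{\theta}\Bigr).$$

Adding (3) completes the proof. ∎

*Proof of Theorem 2(c).* It suffices to show that the expected number of good optimistic stages is finite.

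In every sufficiently late good stage, regularity provides a plan $k^*\in K^*$ that is optimal for $F^+$. The selection rule then forces $|k|\le|k^*|$. Since $k$ is optimal for $F$, we get $k\in K^*$.

Let $A^*$ be the common channel set of $K^*$. By (8), in every late stage $s$ where $\mathcal E_s$ holds, each $j\in A^*$ is observed with conditional probability at least $\Gamma/2$. This is also true in sweeps.

With probability $1-O(t^{-2})$, the event $\mathcal E_s$ holds for all $t/2\le s<t$. For large $t$, these conditional probabilities then sum to at least $\Gamma t/5$. The Azuma–Hoeffding inequality gives, at stage $t$,

$$\Pr\Bigl(\min_{j\in A^*}n_j<\Gamma t/10\Bigr)=O(t^{-2}).$$

A late good optimistic stage requires $n_j<81N\ell_t/\delta_t^2=o(t)$ for some $j\in A^*$. Its probability is therefore $O(t^{-2})$, which is summable. ∎

### 5.6 Discussion on the parameters

Let $g\ge1$ be nondecreasing and unbounded, with $g(t)=O(\log t)$. It may grow arbitrarily slowly. Theorem 2 gives three useful settings.

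1. **No knowledge of the instance.** Take $L_t=1/\delta_t=\sqrt{g(t)}$. On every α-Hölder instance, the regret is $O(T^{(1-\alpha)/2})$ if $\alpha<1$ and $O(g(T)\log T)$ if $\alpha=1$.

2. **Constants chosen for the instance, as in [1].** Take $L_t=L\ge L^\circ$ and $\delta_t=\delta\le\delta^\circ$. The regret is $O(s_{(1+\alpha)/2}(T))$, which is $O(\log T)$ when $\alpha=1$.

3. **Worst-case protection.** Take $L_t=\min\{g(t),\ell_t\}$ and $\delta_t=\min\{1,\ell_t/\sqrt{Nt}\}$. On every instance,
$$R(T)\le10\sqrt{NT}\,\ell_T+(4N+2\Delta)\ell_T^2 .$$
This recovers the $\tilde O(\sqrt{NT})$ rate of [11, 12, 13], without the factor $\Delta$ in the leading term. On regular α-Hölder instances, the same algorithm also has the rates of the first setting.

## 6 Lower bounds

Each bound below holds on one fixed instance for infinitely many horizons. The algorithm may know α and the horizon.

**Theorem 3.** *Fix $\alpha\in(0,1]$ and any algorithm. Consider the α-Hölder instances with $N=2$, $c_1=0$, $c_2=1$ and $\mathcal L=7$.*

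*(i) Under sensing feedback, some instance has $\limsup R(T)/T^{2/(3+\alpha)}>0$.*

*(ii) Under access feedback, some regular instance has $\limsup R(T)/s_{(1+\alpha)/2}(T)>0$.*

*(iii) Under access feedback with $\alpha=1$, some instance has $\limsup R(T)/\log T=\infty$.*

*(iv) Under access feedback, suppose $R(T)\le BT^\beta$ for all $T$ and all these instances, where $B\ge1$ and $\beta<1$. Then some instance has $\limsup R(T)/T^{(1-\beta)/(1+\alpha)}>0$.*

Parts (i)–(iii) show that Theorem 1 and the first setting of Section 5.6 are optimal.

Part (iv) shows that these rates cannot come from a sharper analysis of the known $\tilde O(\sqrt T)$ algorithms. For every $\epsilon>0$, each such algorithm has regret at least $T^{1/4-\epsilon}$ infinitely often on some fixed Lipschitz instance. For the same reason, regularity cannot simply be dropped from the third setting.

The proof places a two-point testing problem at each of infinitely many scales, a device familiar from individual lower bounds in learning theory [17]. It is given in the appendix.

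## 7 Discussion

Our guarantees concern regret, not running time. Both algorithms optimize over exponentially many plans. The constants in Theorem 1 and Theorem 2(b, c) depend on the instance and can be large near ties. We do not treat the multiuser single-channel model of [1].

The exact trade-off between worst-case and fixed-instance regret remains open. Take $L_t=\ell_t$ and $\delta_t=t^{-\rho}$ with $0<\rho\le1/2$. For fixed $N$ and costs, Theorem 2 gives worst-case regret $\tilde O(T^{1-\rho})$ and fixed-instance regret $\tilde O(T^\rho+T^{(1-\alpha)/2})$. Theorem 3 forces only the exponent $\max\{\rho/(1+\alpha),(1-\alpha)/2\}$.

## 8 Conclusion

Under the smoothness assumption of [1], the optimal fixed-instance rate with sensing feedback is $T^{2/(3+\alpha)}$. Observing transmission rewards lowers it to $T^{(1-\alpha)/2}$ for $\alpha<1$. For Lipschitz distributions it becomes logarithmic, up to an arbitrarily slowly growing factor that cannot be removed.

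## Appendices

### Notation

| Symbol | Meaning |
|---|---|
| $F,\hat F,F^+$ | true, empirical and optimistic models |
| $W(x,S)$ | value of searching $S$ from held value $x$ |
| $U_k(G),\ \pi_k(G)$ | value and best policy of plan $k$ under $G$ |
| $K^*$ | optimal plans of smallest size |
| $q_j(\pi)$ | probability that $\pi$ uses channel $j$ |
| $\omega(r)$ | largest mass of an interval of length $r$ |
| $\Gamma,\gamma$ | instance constants of Section 5.1 |

### Proof of Lemma 1

(i) The properties of $W$ and the optimality of $\pi_k(G)$ follow by backward induction. When a plan uses channel $j$, the continuation value as a function of its reward $y$ has one of the forms

$$v(y)=W(x\vee y,S),\qquad v(y)=\max\{W(y,A_h),u_{h+1}\},\qquad v(y)=y. \tag{9}$$

Each is nondecreasing and 1-Lipschitz, and

$$E_Gv(X_j)=v(0)+\int_0^1\bar G_j(y)v'(y)\,dy. \tag{10}$$

For fixed $v$, this expectation is monotone in $\bar G_j$. It changes by at most $\eta$ when $G_j$ changes by at most $\eta$. Backward induction over at most $N$ uses proves both comparisons.

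(ii) Let $\sigma_j$ solve $E(X_j-\sigma_j)^+=c_j$, with $\sigma_j=1$ if $c_j=0$. Weitzman's theorem [3] says that, for any channel set and any initial held value, some search in decreasing order of $\sigma_j$ is optimal among policies that never guess. Order $A$ in this way.

(iii) Give every set this order. Let $V(x,S)$ be the unrestricted optimal value with held value $x$ and unsensed set $S$. We show by induction on $|S|$ that

$$V(x,S)=\max\{V(0,S),W(x,S)\}.$$

The empty case and the inequality "$\ge$" are immediate. For "$\le$", stopping gives at most $W(x,S)$, and guessing gives at most $V(0,S)$. Put $w=V(0,S-j)$. By induction, sensing $j$ gives

$$-c_j+E\max\{w,\,W(x,S-j),\,W(X_j,S-j)\}.$$

If $W(x,S-j)\le w$, this is the value of sensing $j$ from held value 0, so it is at most $V(0,S)$. Otherwise $w$ can be dropped. The expression is then the value of a policy that never guesses, so it is at most $W(x,S)$.

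A second induction shows that $V(0,S)$ is the value of a plan with channel set $S$. Consider an optimal first action.

- If it is to stop, take $m=0$.
- If it is to guess $j$, take the list $(j)$.
- If it is to sense $j$, then $V(0,S)=-c_j+E\max\{w,W(X_j,S-j)\}$. If the plan attaining $w$ has a nonempty list, prepend $j$ to that list. Otherwise $w=W(0,S-j)$ can be dropped, and $V(0,S)=W(0,S)$.

Every $\pi_k(G)$ is feasible, so (iii) follows. ∎

### Proof of Lemma 2

Suppose a plan $k\in K^*$ has $u_{h+1}\le W(0,A_h)$ for some $1\le h<m$. Then $\pi_k(F)$ always leaves the list by step $h$ and never guesses. By Lemma 1(ii), a plan of size $|k|-1$ is optimal, which is a contradiction. Hence $\gamma>0$.

(i) Fix a decision point. Let $D(x)$ be the difference between the values under $F$ of its two actions, where $x$ is the value held or just read. Call a choice a *mistake* if it is strictly worse under $F$.

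By telescoping, $U_k(F)-J(\pi_k(G))$ is the expected sum of $|D(x)|$ over the mistakes made. By Lemma 1(i), a mistake requires $|D(x)|\le s:=2N\eta$. There are at most $N^2$ decision points, and $U_k(F)=V^*$. It therefore suffices to bound the probability of a mistake at each point by

$$N(1+8N/\gamma)\,\omega(\eta). \tag{11}$$

If the next channel of a search has cost zero, sensing is optimal under every model and the tie rule selects it. No mistake occurs there.

At the first decision of a plan with $m=0$, we have $|D(0)|=V^*\ge\gamma$. A mistake requires $2N\eta\ge\gamma$. Its probability is therefore at most $2N\eta/\gamma\le4N\omega(\eta)/\gamma$, by (1).

At every other point, $x$ equals one of the $N$ channel rewards, and $D$ has one of two forms.

- In a search, $D(x)=-c_j+EW(x\vee X_j,S-j)-x$, with $D(1)=-c_j\le-\gamma$.
- In the list, $D(x)=W(x,A_h)-u_{h+1}$, with $D(0)\le-\gamma$.

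In both cases $D$ is convex, and $D(z)\le-\gamma$ at an endpoint $z$ of $[0,1]$. We claim that $\{x:|D(x)|\le s\}$ has diameter at most $4s/\gamma$. This is trivial if $s>\gamma/2$. Otherwise take distinct $x,x'$ in the set, with $x$ between $z$ and $x'$. Then $x\neq z$, and convexity gives

$$\frac{2s}{|x'-x|}\ge\frac{D(x')-D(x)}{|x'-x|}\ge\frac{D(x)-D(z)}{|x-z|}\ge\frac\gamma2,$$

which proves the claim.

A mistake thus requires one of the $N$ rewards to lie in a fixed interval of length $8N\eta/\gamma$. A union bound and (1) give (11).

(ii) Suppose $j$ is not in the list. Modify $\pi$ to stop whenever it is about to sense $j$. The new policy follows the smaller plan obtained by deleting $j$.

Suppose instead that $j$ is in the list. Modify $\pi$ to idle whenever it is about to guess. Reaching the guess implies that $\pi$ uses $j$. By Lemma 1(ii), the new policy has value at most that of a smaller plan.

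In either case, the modification occurs with probability at most $q_j(\pi)$ and reduces the net reward by at most 1. Smaller plans are not optimal, so $J(\pi)-q_j(\pi)\le V^*-\Gamma$. ∎

### Proof of Lemma 3

Fix a channel and a sample size $n$. By the quantile transform, $1-\hat F_j(y)=H_n(\bar F_j(y))$, where $H_n(p)$ is the fraction of $n$ independent uniform variables below $p$.

The Bernoulli divergence satisfies $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$. The Chernoff bound therefore gives

$$\Pr\bigl(|\sqrt{H_n(p)}-\sqrt p|>\sqrt{\lambda/n}\bigr)\le2e^{-\lambda}.$$

Apply this at $p=1/n,\dots,(n-1)/n$, and use monotonicity between grid points. Except with probability $2ne^{-\lambda}$, the deviation is at most $(\sqrt\lambda+1)/\sqrt n$ for all $p$.

Take $\lambda=5\log(2Nt)$, so that $(\sqrt\lambda+1)^2\le2\lambda+2\le\ell_t$. A union bound over channels and $n\le t$ gives failure probability at most $2Nt^2(2Nt)^{-5}\le t^{-3}$. ∎

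### Proof of Lemma 4

Run $\pi$ under $H$. For each used channel $j$, let $v_j$ be the continuation value (9), computed under $G$. It is determined before $X_j$ is seen. Telescoping the values under $G$ and using (10) gives

$$U_k(G)-J(\pi;H)=E_H\sum_{j\text{ used}}\int_0^1(\bar G_j-\bar H_j)\,v_j' .$$

The hypothesis implies $|\bar G_j-\bar H_j|\le4\varepsilon_j\sqrt{\bar H_j}+4\varepsilon_j^2$. Put $b_j=\int_0^1\bar H_jv_j'$. Since $0\le v_j'\le1$, the Cauchy–Schwarz inequality bounds the absolute value of each integral by $4\varepsilon_j\sqrt{b_j}+4\varepsilon_j^2$. A second application gives

$$|U_k(G)-J(\pi;H)|\le4\sqrt\Phi\,\Bigl(E_H\sum_{j\text{ used}}b_j\Bigr)^{1/2}+4\Phi .$$

By (10), $b_j$ is the conditional expectation of $v_j(X_j)-v_j(0)$. This difference is:

- zero when the reading is discarded;
- at most $X_j$ when the policy leaves the list or guesses;
- at most the increase in the held value during a search.

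Along every path, the sum of these differences is at most the accessed reward, hence at most 1. So $E_H\sum_{j\text{ used}}b_j\le1$. ∎

### Proof of Theorem 3

**The family.** Let $X_1$ have law $Q$. Let $X_2$ have density

$$p_\mu(x)=1+12(\mu-\tfrac12)(x-\tfrac12)\quad\text{on }[0,1],\qquad|\mu-\tfrac12|\le\tfrac1{12}.$$

Its mean is $\mu$, and $1/2\le p_\mu\le3/2$. Bounding the divergence by $\chi^2$ gives $\mathrm{KL}(p_\mu\|p_{\mu'})\le24(\mu-\mu')^2$. Write $R_{Q,\mu}$ for the regret.

Since $c_1=0$, we may reveal $X_1=x$ at the start of each stage. Sensing channel 2 gives net reward at most 0, so $V^*=E\max\{X_1,\mu\}$. The regret is the expected sum of the following nonnegative losses, measured against $\max\{x,\mu\}$:

- guessing channel 2 loses $(x-\mu)^+$;
- sensing channel 2 loses at least $1/3$;
- any other action loses at least $(\mu-x)^+$.

Plans of size at most 2 have value at most $\max\{EX_1,\mu\}$. If $Q$ has mass on both sides of $\mu$, this is less than $V^*$. The plans in $K^*$ then have size 3, and the instance is regular.

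**A two-point bound.** Suppose $\mu,\mu'$ lie on opposite sides of an interval $I$, each at distance at least $d$ from it, where $d\le1/3$ and $|\mu-\mu'|\le8d$. Let $M$ be the expected number of observations of channel 2 in $T$ stages under $(Q,\mu)$. Then

$$R_{Q,\mu}(T)+R_{Q,\mu'}(T)\ge\tfrac12\,Td\,Q(I)\exp(-1536\,d^2M). \tag{12}$$

To prove this, fix a stage and a value $x\in I$. Guessing channel 2 loses at least $d$ under the smaller mean. Every other action loses at least $d$ under the larger mean. By the chain rule, the divergence between the two laws of the preceding history is at most $24(8d)^2M$.

The Bretagnolle–Huber inequality [19, Theorem 14.2] states that $P(Z)+P'(Z^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $Z$. Apply it to the choice in this stage, integrate over $x\in I$, and sum over stages.

**Many scales.** We use scales $d_i$ and horizons $T_i\to\infty$ satisfying

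$$d_1^\alpha\le1/100,\qquad d_{i+1}^\alpha\le\min\{d_i^\alpha/100,\ 1/(4T_i)\}.$$

They are chosen in the order $d_1,T_1,d_2,T_2,\dots$. In particular, $d_{i+1}\le d_i/100$.

Let $I_1,I_2,\dots$ be disjoint intervals of lengths $d_1,d_2,\dots$, and let $I_0$ have length at least $1/4$. Define $Q$ by normalizing

$$\mathrm{Unif}(I_0)+\sum_{l\ge1}d_l^\alpha\,\mathrm{Unif}(I_l).$$

Define $Q_i$ in the same way, keeping only $l\le i$. Then $Q_i(I_i)\ge d_i^\alpha/2$.

All these laws are α-Hölder with constant 7. Indeed, an interval of length $h\le1$ receives mass at most $4h$ from $I_0$. It receives at most $h^\alpha$ from the components with $d_l\ge h$, because they are disjoint and have densities at most $h^{\alpha-1}$. The components with $d_l<h$ have total mass at most $2h^\alpha$.

Under $Q$, the components beyond $i$ have total weight at most $1/(2T_i)$. With probability at least $1/2$, none of them is drawn in the first $T_i$ stages. Conditional on this, the process is the one under $Q_i$. The losses are nonnegative and their form does not depend on $Q$, so

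$$R_{Q,\mu}(T_i)\ge\tfrac12R_{Q_i,\mu}(T_i). \tag{13}$$

**Part (i), and part (ii) for $\alpha<1$.** For signs $\zeta_l\in\{-1,1\}$, put

$$m_i=\tfrac12+3\sum_{l<i}\zeta_ld_l,\qquad \mu=\lim_im_i,\qquad I_i=[m_i-\tfrac{d_i}2,\,m_i+\tfrac{d_i}2],\qquad I_0=[0,1].$$

Then $2.9d_i\le\zeta_i(\mu-m_i)\le3.1d_i$. All later intervals lie within $d_i/10$ of $m_{i+1}$, so $I_1,I_2,\dots$ are disjoint. Every such instance is regular.

Two sign sequences that first differ at $i$ have the same $Q_i$. Their means satisfy the hypotheses of (12) with $I=I_i$ and $d=d_i$.

- Under access feedback, take $T_i=\lceil d_i^{-2}\rceil$. Since $M\le T_i$, (12) shows that the two regrets under $Q_i$ sum to at least a constant times $d_i^{\alpha-1}$.
- Under sensing feedback, take $T_i=\lceil d_i^{-3-\alpha}\rceil$. If $M\ge d_i^{-2}$, sensing channel 2 alone gives regret at least $d_i^{-2}/3$. Otherwise (12) shows that the two regrets sum to at least a constant times $d_i^{-2}$.

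Let $\nu=(1-\alpha)/2$ in the first case and $\nu=2/(3+\alpha)$ in the second. By (13), there is $b>0$, independent of $i$, such that at least one of the two full instances has $R(T_i)\ge bT_i^\nu$.

Given $\zeta_1,\dots,\zeta_{i-1}$, some choice of $\zeta_i$ therefore makes this inequality hold for every continuation. Otherwise, one failing continuation for each sign would contradict the preceding statement. Choosing the signs successively gives one instance for which the inequality holds at every $T_i$.

**The remaining parts.** Now take

$$\mu=\tfrac12,\qquad I_0=[\tfrac34,1],\qquad I_i=[\tfrac12+d_i,\,\tfrac12+2d_i],\qquad\mu_i'=\tfrac12+3d_i .$$

Write $R_i=R_{Q_i,\mu}$ and $R_i'=R_{Q_i,\mu_i'}$. Under $(Q_i,\mu)$, every observation of channel 2 loses at least $d_i$. Hence $M\le R_i(T)/d_i$, and (12) gives

$$R_i(T)+R_i'(T)\ge\tfrac14\,Td_i^{1+\alpha}\exp\bigl(-1536\,d_iR_i(T)\bigr). \tag{14}$$

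*Part (ii) for $\alpha=1$.* By (14), $R_1$ and $R_1'$ cannot both be $o(\log T)$. The instance $(Q_1,\mu_1')$ is regular because $Q_1$ has mass on both sides of $\mu_1'$. For $(Q_1,\mu)$, the only smallest optimal plan searches channel 1 alone. It remains optimal for every $G\succeq F$ within distance $d_1$, because under $G$ we still have $X_1\ge\frac12+d_1\ge EX_2$. So this instance is regular too.

*Part (iii).* Suppose the regret is $O(\log T)$ on every instance. Once $d_1,\dots,d_i$ are chosen, $R_i(T)+R_i'(T)=O(\log T)$. By (14), we can choose $T_i>i$ with

$$R_i(T_i)\ge\frac{\log T_i}{2000\,d_i}.$$

By (13), the limiting instance has $R_{Q,\mu}(T_i)/\log T_i\ge1/(4000d_i)\to\infty$. This is a contradiction.

*Part (iv).* Let $T_i$ be the least integer with $T_i^{1-\beta}d_i^{1+\alpha}\ge8eB$. The left side of (14) is at most $2BT_i^\beta$, so $R_i(T_i)\ge1/(1536d_i)$. By (13), $R_{Q,\mu}(T_i)\ge1/(3072d_i)$. This is at least a positive constant times $T_i^{(1-\beta)/(1+\alpha)}$. ∎
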